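\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}

\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\st}{\operatorname{s.t.}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sym}{\mathbb S}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{^{\top}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The value of a slack color in semidefinite relaxations\\
of the maximum $k$-colorable subgraph problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the maximum $k$-colorable subgraph problem one may give the uncolored
vertices an extra color. This does not change the problem, but it strengthens
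the vector lifting semidefinite relaxation. We ask by how much. The largest gain
reported by Kuryatnikova, Sotirov and Vera, who introduced both relaxations, is
a factor $16/15$. We prove that the largest gain over graphs with $n$ vertices
is $\Theta(\log(2n/k))$, uniformly in $k$. The lower bound comes from explicit
graphs defined by quadratic Gauss sums. For $k=1$ we deduce that each fixed
level $\ell\ge2$ of the exact subgraph hierarchy improves on the Schrijver
number by a factor $\Theta(\log n)$ in the extreme case.

On a vertex-transitive graph, the extra color helps for at most one value of
$k$. For $k\ge 2$ the best possible bound on the gain in this class is
$2k/(k+\sqrt{k^2-1})$. For the Kneser graphs we find the stronger bound in
closed form.
\end{abstract}

\section{Introduction}

For a graph $G$ with $n$ vertices, let $\alpha_k(G)$ be the largest number of
vertices that can be covered by $k$ stable sets. Computing $\alpha_k(G)$ is the
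maximum $k$-colorable subgraph (M$k$CS) problem. A binary model of the problem
can say that each vertex gets \emph{at most} one of $k$ colors. It can also say
that each vertex gets \emph{exactly} one of $k+1$ colors, where the last one,
the \emph{slack color}, is allowed on adjacent vertices.

Kuryatnikova, Sotirov and Vera~\cite{KSV} apply vector lifting to both models.
This gives two semidefinite programming (SDP) bounds on $\alpha_k(G)$, namely
$\theta_k^1(G)$ with the slack color and $\theta_k^2(G)$ without it. They also
derive a cheaper matrix lifting bound $\theta_k^3(G)$, and prove that
\[
\alpha_k(G)\le\theta^1_k(G)\le\theta^2_k(G)\le\theta^3_k(G).
\]
The three bounds are close in all of their experiments. The largest ratio
$\theta^2_k/\theta^1_k$ there is $8/7.5$, for the Petersen graph and $k=2$. On
their Kneser instances the two bounds coincide, with three exceptions. This
leads to the question of the present paper: \emph{when does the slack color
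help, and how much can it gain?}

Slack variables are part of Burer's completely positive reformulation of binary
quadratic programs~\cite{Burer}. That they can tighten SDP relaxations has been
observed for other problems as well, see e.g.~\cite{Ito,RS}. We are not aware
of an earlier estimate of their worst-case effect on the M$k$CS problem or on
the stable set problem.

Work that followed~\cite{KSV} concentrates on the bounds without the slack
color. Sinjorgo and Sotirov~\cite{SS} compare $\theta^2_k$ with the generalized
$\vartheta$-number of Narasimhan and Manber on strongly regular graphs. Carli
Silva, Coutinho, Oliveira and Tun\c{c}el~\cite{CCOT} study versions of these
bounds without non-negativity constraints, and prove equalities between them
for highly regular graphs. Coutinho and Higino~\cite{CH} prove the conjecture
from~\cite{KSV} that $\theta^3_k$ is at most the generalized
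$\vartheta'$-number. Barkel and Sotirov~\cite{BS} strengthen $\theta^3_k$ by
cutting planes.

The question is already of interest for $k=1$. In that case
$\theta^2_1=\theta^3_1$ is the Schrijver number $\vartheta'$~\cite{Schrijver},
and $\theta^1_1$ is the second level of the exact subgraph hierarchy, see Gaar
and Rendl~\cite{GR}. Gaar and Pucher~\cite{GP} show that the low levels of this
hierarchy give no improvement on the Paley graphs.

\medskip\noindent\textbf{Outline and main results}\medskip

Our main result, Theorem~\ref{thm:main}, states that there is an absolute
constant $c>0$ such that
\[
c\,\ln\frac{2n}{k}\ \le\ \max_{|V(G)|=n}\frac{\theta^2_k(G)}{\theta^1_k(G)}
\ \le\ \max_{|V(G)|=n}\frac{\theta^3_k(G)}{\theta^1_k(G)}\ \le\ 4+\ln\frac{2n}{k}
\]
for all $1\le k\le n-1$. In particular, the gain from the slack color is
unbounded for every $k$.

We also locate the source of the gain. For $k\ge2$, all of it except a factor of
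at most $k/(k-1)$ is obtained by adding the inequalities $Z_{ij}\le Z_{ii}$ to
the matrix lifting relaxation. Once the slack color is present, all valid
inequalities on at most $\ell$ vertices together gain at most a further factor
$\ell$.

For vertex-transitive graphs the picture is different. There the slack color
can help only if $k<n/\vartheta'(G)<k+1$, and we determine the best possible
bound on its gain. The resulting formula for the Kneser graphs accounts for the
three exceptions in~\cite{KSV}.

Section~\ref{sec:form} recalls the relaxations. We bound the gain from above in
Section~\ref{sec:upper} and from below in Section~\ref{sec:lower}.
Section~\ref{sec:sym} treats vertex-transitive graphs, and
Section~\ref{sec:concl} concludes.

\medskip\noindent\textbf{Notation.}
We write $\Sym^n$ for the real symmetric matrices of order $n$, with the trace
inner product $\ip{\cdot}{\cdot}$. The symbols $\ge$ and $\succeq$ refer to the
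entrywise and the positive semidefinite order. Further, $I$ is the identity
matrix, and $J$ and $e$ are the all-ones matrix and vector. The vector
$\diag(A)$ is the diagonal of $A$, and $\Diag(x)$ is the diagonal matrix with
diagonal $x$. The entrywise product is denoted by $\circ$. By Schur's theorem
it preserves positive semidefiniteness. We use $\otimes$ for Kronecker products
and for product measures, and $[m]=\{1,\dots,m\}$.

\section{The SDP relaxations}\label{sec:form}

Let $G=(V,E)$ be a simple graph with $n$ vertices and let $1\le k\le n-1$. We
use the symmetry-reduced relaxations from~\cite[Sections 4 and 5]{KSV}. For
$Z,X\in\Sym^n$ we abbreviate
\[
z=\diag(Z),\qquad W=Z+(k-1)X .
\]
In an integer solution, $Z_{ij}=1$ means that $i$ and $j$ have the same color
in $[k]$, and $W_{ij}=1$ means that both have some color in $[k]$.

The vector lifting bound without the slack color is
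\begin{equation}\label{eq:t2}
\begin{aligned}
\theta^2_k(G)=\max_{Z,X\in\Sym^n}\ &\ip{I}{Z}\\
\st\ &Z_{ij}=0\ \text{ for }\{i,j\}\in E,\qquad \diag(X)=0,\\
&Z\ge0,\quad X\ge0,\quad Z-X\succeq0,\quad W\succeq zz\tr .
\end{aligned}
\end{equation}
By~\cite[Section 4]{KSV}, introducing the slack color is equivalent to adding
\begin{align}
W_{ij}&\ge z_i+z_j-1\quad\text{for } i\ne j,\label{eq:low}\\
W_{ij}&\le z_i\quad\text{for } i\ne j.\label{eq:up}
\end{align}
Thus $\theta^1_k(G)$ is the optimal value of \eqref{eq:t2}--\eqref{eq:up}. For
$k=1$ one can always take $X=0$. The matrix lifting bound is
\begin{equation}\label{eq:t3}
\theta^3_k(G)=\max\bigl\{\ip{I}{Z}:\ Z_{ij}=0\text{ for }\{i,j\}\in E,\ \
Z\ge0,\ \ z\le e,\ \ kZ\succeq zz\tr\bigr\}.
\end{equation}

We need one more bound. Let $\hat\theta_k(G)$ be the optimal value of
\eqref{eq:t3} with the additional constraints
\begin{equation}\label{eq:dom}
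Z_{ij}\le Z_{ii}\quad\text{for all } i,j .
\end{equation}
If $(Z,X)$ is feasible for \eqref{eq:t2}, then $z_i=W_{ii}\ge z_i^2$ and
$kZ-W=(k-1)(Z-X)\succeq0$, so $Z$ is feasible for \eqref{eq:t3}. Moreover,
\eqref{eq:up} and $X\ge0$ imply \eqref{eq:dom}. Hence
\[
\theta^1_k(G)\le\hat\theta_k(G)\le\theta^3_k(G).
\]

\section{Upper bounds on the gain}\label{sec:upper}

In this section we convert solutions of weaker relaxations into solutions of
stronger ones, and keep track of the loss in the objective.

\subsection{From matrix lifting to vector lifting}

We first show that $\hat\theta_k$, which has a single matrix variable, is
always close to $\theta^1_k$.

\begin{proposition}\label{prop:hat}
For every graph $G$ we have
$\theta^1_k(G)\ge\max\{\frac12,1-\frac1k\}\,\hat\theta_k(G)$.
\end{proposition}

\begin{proof}
Let $Z$ satisfy the constraints of \eqref{eq:t3} and \eqref{eq:dom}. If $k=1$,
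then $(Z/2,0)$ satisfies \eqref{eq:t2}--\eqref{eq:up}, because the right-hand
side of \eqref{eq:low} becomes non-positive.

Let $k\ge2$ and $\lambda=1-1/k$. The matrix with entries
$\min\{1-z_i,1-z_j\}$ is the Gram matrix of the indicator functions of the
intervals $[0,1-z_i]$. Hence $N_{ij}=(1-\max\{z_i,z_j\})Z_{ij}$ defines a matrix
with $N\succeq0$ and $0\le N\le Z$. Put
\[
Z'=\lambda Z-\tfrac{\lambda^2}{k}\bigl(Z-N-\Diag(z\circ z)\bigr),\qquad
W'=\lambda^2(zz\tr+N)+(\lambda-\lambda^2)Z,
\]
and $X'=(W'-Z')/(k-1)$. Both $Z'$ and $W'$ have diagonal $\lambda z$, and
$0\le Z'\le\lambda Z$. We have $W'\succeq\lambda^2zz\tr$, and
\[
(k-1)(Z'-X')=kZ'-W'=\lambda^2\bigl(kZ-zz\tr+\Diag(z\circ z)\bigr)\succeq0 .
\]
Suppose that $z_i\le z_j$. Then $z_iz_j+N_{ij}=z_jz_i+(1-z_j)Z_{ij}$ lies in
$[Z_{ij},z_i]$ by \eqref{eq:dom}. Therefore
$\lambda Z_{ij}\le W'_{ij}\le\lambda z_i$, which gives $X'\ge0$ and
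\eqref{eq:up}. Finally,
$W'_{ij}\ge\lambda^2z_iz_j\ge\lambda z_i+\lambda z_j-1$, which is
\eqref{eq:low}.
\end{proof}

The cost of \eqref{eq:dom} is controlled by the spread of the diagonal of $Z$.

\begin{lemma}\label{lem:spread}
Let $Z$ be feasible for \eqref{eq:t3}, with all nonzero diagonal entries in
$[a,b]$, where $a>0$. Then
$\ip{I}{Z}\le\bigl(1+\frac14\ln\frac ba\bigr)\hat\theta_k(G)$.
\end{lemma}

\begin{proof}
Rows with $z_i=0$ vanish, and we ignore them. Put $T=\ln(b/a)$,
$t_i=\ln(z_i/a)$ and $M_{ij}=\exp(-|t_i-t_j|/2)$. Let $\pi$ be the measure on
$[0,T]$ with density $1/4$ and with an additional mass $1/2$ at each endpoint.
Its total mass is $R=1+T/4$, and
\[
\int\exp(-|s-t|/2)\,d\pi(t)=1\quad\text{for all } s\in[0,T].
\]
The kernel $\exp(-|s-t|/2)$ is positive semidefinite. Apply the Cauchy--Schwarz
inequality for this kernel to $\pi$ and to the signed measure with mass $x_i$ at
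$t_i$. It gives $(e\tr x)^2\le R\,x\tr Mx$, that is, $M\succeq J/R$.

Let $Z'=(Z\circ M)/R$. Its diagonal is $z/R$, and
$kZ'\succeq(zz\tr\circ M)/R\succeq zz\tr/R^2$. So $Z'$ is feasible for
\eqref{eq:t3}. It satisfies \eqref{eq:dom}, since
$Z_{ij}M_{ij}\le\sqrt{z_iz_j}\,M_{ij}=\min\{z_i,z_j\}$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every graph $G$ with $n$ vertices,
$\theta^3_k(G)\le\bigl(4+\ln\frac{2n}{k}\bigr)\theta^1_k(G)$.
\end{theorem}

\begin{proof}
Take an optimal solution of \eqref{eq:t3}, and set to zero all rows and columns
with $z_i<k/(2n)$. The matrix stays feasible. Its trace drops by at most $k/2$,
and $\theta^3_k(G)\ge\alpha_k(G)\ge k$. Lemma~\ref{lem:spread} now gives
$\frac12\theta^3_k(G)\le(1+\frac14\ln\frac{2n}{k})\hat\theta_k(G)$, and
Proposition~\ref{prop:hat} completes the proof.
\end{proof}

\subsection{Inequalities on few vertices}

Let $\ell\ge2$. We define $\theta^{[\ell]}_k(G)$ by adding the following
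condition to \eqref{eq:t2}--\eqref{eq:up}: for every $Q\subseteq V$ with
$|Q|\le\ell$, the pair of principal submatrices $(Z_Q,W_Q)$ is a convex
combination of pairs that come from partial $k$-colorings of $G[Q]$. For
$\ell=3$ this implies the boolean quadric polytope inequalities used
in~\cite[Section 4.2]{KSV}. For $k=1$ it gives level $\ell$ of the exact
subgraph hierarchy~\cite{GR}.

\begin{proposition}\label{prop:local}
For every graph $G$ we have
$\theta^1_k(G)/\ell\le\theta^{[\ell]}_k(G)\le\theta^1_k(G)$.
\end{proposition}

\begin{proof}
Let $(Z,X)$ satisfy \eqref{eq:t2}--\eqref{eq:up}, and let $p=1/\ell$. The pair
$Z'=p^2Z+(p-p^2)\Diag(z)$, $X'=p^2X$ is feasible for \eqref{eq:t2}, and
$\diag(Z')=pz$. Given $Q$, we color at most two of its vertices at random:
\begin{itemize}
\item exactly $i$ and $j$, with the same color, with probability $p^2Z_{ij}$;
\item exactly $i$ and $j$, with different colors, with probability
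$p^2(k-1)X_{ij}$;
\item only $i$, with probability $pz_i-p^2\sum_{j\in Q\setminus\{i\}}W_{ij}$.
\end{itemize}
The last number is non-negative by \eqref{eq:up}. The probabilities add up to
at most $p\sum_{i\in Q}z_i\le1$, and with the remaining probability we color
nothing. The expected pair of matrices is $(Z'_Q,W'_Q)$. For $|Q|=2$ this also
yields \eqref{eq:low} and \eqref{eq:up}.
\end{proof}

\section{Graphs with a logarithmic gain}\label{sec:lower}

In this section we show that Theorem~\ref{thm:upper} has the right order. By
Lemma~\ref{lem:spread}, a large gain requires solutions whose diagonal entries
range over many scales. Our graph has $L$ layers, one for each scale. Its edges
and the constraint $Z\ge0$ allow many layers to contribute only if their Gram
vectors are strongly correlated, while \eqref{eq:dom} makes distant layers
nearly orthogonal. We use character sums to achieve this with only $2^{O(L)}$
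vertices.

\subsection{A family of measures}

Fix an integer $L\ge10$ and let $m=18L$. Let $\mathcal P$ be the space of
univariate polynomials over $\F_3$ of degree less than $2m$, and let $\Omega$ be
its dual space. With $\zeta=\exp(2\pi\mathrm i/3)$, the characters of the group
$\Omega$ are $\omega\mapsto\zeta^{\omega(P)}$ for $P\in\mathcal P$. For a signed
measure $\mu$ on $\Omega$ we put
$\hat\mu(P)=\sum_\omega\mu(\omega)\zeta^{\omega(P)}$. Define
\[
\Phi(\omega)=3^{-m}\sum_{\deg h<m}\operatorname{Re}\,\zeta^{\omega(h^2)},
\qquad S=\{\pm h^2:\ h\ne0,\ \deg h<m\},
\]
where the sum includes $h=0$. The function $\Phi$ is even, $\Phi(0)=1$, and the
matrix $(\Phi(\omega-\omega'))_{\omega,\omega'}$ is positive semidefinite.

We use two classical facts, see~\cite[Chapter 5]{LN}. Let $K$ be the field with
$q=9^r$ elements, $\Tr:K\to\F_3$ its trace, and $\eta$ its quadratic character,
with $\eta(0)=0$. Note that $\eta(-1)=1$. First, there is a sign
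$\sigma=\pm1$ such that the Gauss sums satisfy
\begin{equation}\label{eq:gauss}
\sum_{x\in K}\zeta^{\Tr(bx^2)}=\sum_{c\in K}\eta(c)\zeta^{\Tr(bc)}
=\sigma\eta(b)3^r\quad\text{for all } b\in K\setminus\{0\}.
\end{equation}
Second, if a polynomial $P$ over $K$ is not a constant multiple of a square,
then Weil's bound~\cite[Theorem 5.41]{LN} states that
\begin{equation}\label{eq:weil}
\Bigl|\sum_{a\in K}\eta(P(a))\Bigr|\le(\deg P-1)\,3^r .
\end{equation}

The measures in the next lemma resemble the small-bias distributions of Alon,
Goldreich, H\aa stad and Peralta~\cite{AGHP}. What matters here is that their
large nontrivial Fourier coefficients lie on a set that does not depend on $r$.

\begin{lemma}\label{lem:mu}
For each integer $r$ with $2\le r\le9L$ there is a probability measure $\mu_r$
on $\Omega$ such that
\begin{itemize}
\item[(a)] $\Phi=-3^{-r}$ on the support of $\mu_r$;
\item[(b)] $|3^r\hat\mu_r(P)+\mathbf 1_S(P)|\le 9m\,3^{-r}$ for every nonzero
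$P\in\mathcal P$.
\end{itemize}
\end{lemma}

\begin{proof}
With $K$ and $\sigma$ as above, let
\[
A=\{a\in K:\F_3(a)=K\},\qquad C=\{c\in K:\eta(c)=-\sigma\}.
\]
The proper subfields of $K$ have at most $\sum_{j\le r}3^j\le2\cdot3^r$ elements
in total, so $|A|\ge q/2$. Let $\mu_r$ be the distribution of the functional
$P\mapsto\Tr(cP(a))$, where $(a,c)$ is uniform in $A\times C$.

(a) Since $[K:\F_3]=2r\le m$, the linear map $h\mapsto h(a)$ sends the
polynomials of degree less than $m$ onto $K$. By \eqref{eq:gauss}, the value of
$\Phi$ at the above functional is $\sigma\eta(c)3^r/q=-3^{-r}$.

(b) For $b\ne0$, \eqref{eq:gauss} gives
\[
\E_{c\in C}\,\zeta^{\Tr(bc)}
=\frac1{q-1}\sum_{c\ne0}(1-\sigma\eta(c))\zeta^{\Tr(bc)}
=\frac{-1-3^r\eta(b)}{q-1},
\]
which differs from $-3^{-r}\eta(b)$ by at most $2/q$. A random $a\in A$ is a
root of $P$ with probability at most $4m/q$. Hence
\begin{equation}\label{eq:muhat}
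\bigl|3^r\hat\mu_r(P)+\E_{a\in A}\,\eta(P(a))\bigr|\le(4m+2)3^{-r}.
\end{equation}
If $P\in S$, then $\eta(P(a))=1$ unless $a$ is a root of $P$. If $P\notin S$,
then some irreducible factor of $P$ over $\F_3$ has odd multiplicity. This factor
is separable, so $P$ is not a constant multiple of a square over $K$. By
\eqref{eq:weil} and $|K\setminus A|\le2\cdot3^r$ we get
$|\sum_{a\in A}\eta(P(a))|\le2m\,3^r$. In both cases
\[
|\E_{a\in A}\,\eta(P(a))-\mathbf 1_S(P)|\le4m\,3^{-r}.
\]
Together with \eqref{eq:muhat} this proves (b).
\end{proof}

\subsection{The construction}

Let $\Gamma=\Omega\times\Omega$, and define on $\Gamma$ the function
\[
\Lambda(\omega,\omega')=\Phi(\omega)+\Phi(\omega')+3^{-9L}.
\]
The vertex set of the graph $G_L$ is the union of the layers
\[
V_s=\{s\}\times\Gamma\times[81^s],\qquad s=L+1,\dots,2L .
\]
For vertices $i=(s,\gamma,u)$ and $j=(t,\gamma',u')$ let
\[
H_{ij}=1+3^{s+t}\Lambda(\gamma-\gamma').
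\]
We join $i$ and $j$ if and only if $H_{ij}=0$. The matrix $H$ is symmetric, and
$H\succeq J$ by the properties of $\Phi$. In particular there are no loops.
Since $|\Gamma|=3^{72L}$, the graph has at most $2\cdot3^{80L}$ vertices.

We obtain a good solution without \eqref{eq:dom} by the familiar device of
squaring a Gram matrix entrywise.

\begin{lemma}\label{lem:primal}
There is a matrix $Y\ge0$ that vanishes on the edges of $G_L$ and whose diagonal
$y$ satisfies $Y\succeq yy\tr$ and $e\tr y\ge L|\Gamma|/9$.
\end{lemma}

\begin{proof}
Put $y_i=H_{ii}^{-2}$ and $Y_{ij}=y_iy_jH_{ij}^2$. Then $\diag(Y)=y$. From
\[
H\circ H=J+2(H-J)+(H-J)\circ(H-J)\succeq J
\]
we get $Y\succeq yy\tr$. For $i\in V_s$ we have
$H_{ii}=1+9^s(2+3^{-9L})\le3\cdot9^s$. So each layer contributes at least
$|\Gamma|/9$ to $e\tr y$.
\end{proof}

The next lemma shows that, under \eqref{eq:dom}, all layers together contribute
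only $O(|\Gamma|)$.

\begin{lemma}\label{lem:dual}
Let $Z\succeq0$ vanish on the edges of $G_L$ and satisfy
$0\le Z_{ij}\le Z_{ii}$ for all $i,j$. Then
$\ip{J}{Z}\le2|\Gamma|\,\ip{I}{Z}$.
\end{lemma}

\begin{proof}
Write $Z_{ij}=v_i\tr v_j$ with real vectors $v_i$, and define
\[
f_s(\gamma)=9^{-s}\sum_{u\in[81^s]}v_{(s,\gamma,u)},\qquad
\bar f_s=\E_{\gamma\in\Gamma}f_s(\gamma),\qquad
\beta_s=\frac1{|\Gamma|}\sum_{i\in V_s}Z_{ii},\qquad \beta=\sum_s\beta_s .
\]
Since $\sum_iv_i=|\Gamma|\sum_s9^s\bar f_s$, we have to prove that
\begin{equation}\label{eq:goal}
\sum_{s,t}9^{s+t}\,\bar f_s\tr\bar f_t\le2\beta .
\end{equation}
For vector-valued functions on $\Gamma$ we use the inner product
$\ip{f}{g}=\E_\gamma f(\gamma)\tr g(\gamma)$ and its norm.

\emph{Step 1: distant layers are nearly orthogonal.}
Let $s\le t$. We bound $Z_{ij}$ by $Z_{jj}$ for $i\in V_s$ and $j\in V_t$, and
obtain $\ip{f_s}{f_t}\le9^{-s-t}81^s\beta_t=9^{s-t}\beta_t$. Therefore
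\begin{equation}\label{eq:orth}
\|f_s\|^2\le\beta_s,\qquad
\Bigl\|\sum_sf_s\Bigr\|^2\le\Bigl(1+2\sum_{j\ge1}9^{-j}\Bigr)\beta=\frac54\beta .
\end{equation}

\emph{Step 2: edges and non-negativity.}
Fix any two layers $s,t$, possibly equal, and put $r=s+t$. Then $2L<r\le4L$. For
a signed measure $\rho$ on $\Gamma$ let
\[
B(\rho)=\sum_{\xi\in\Gamma}\rho(\xi)\,\E_\gamma\,f_s(\gamma+\xi)\tr f_t(\gamma).
\]
Let $\nu=\mu_{9L}$. By Lemma~\ref{lem:mu}(a), $\Lambda=-3^{-r}$ on the supports
of $\mu_r\otimes\nu$ and $\nu\otimes\mu_r$. So only edges of $G_L$ occur in
$B(\mu_r\otimes\nu)$ and $B(\nu\otimes\mu_r)$, and both numbers are zero. Also
$B(\mu_r\otimes\mu_r)\ge0$, because $Z\ge0$. With $\kappa=3^r(\nu-\mu_r)$ it
follows that
\begin{equation}\label{eq:kappa}
9^rB(\nu\otimes\nu)\le B(\kappa\otimes\kappa).
\end{equation}

\emph{Step 3: Fourier estimates.}
The characters of $\Gamma$ are indexed by $\mathcal P\times\mathcal P$. Expand
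$f_s=\sum_\psi\hat f_s(\psi)\psi$ in these characters, and put
$\hat\rho(\psi)=\sum_\xi\rho(\xi)\psi(\xi)$. Then
\begin{equation}\label{eq:fourier}
B(\rho)=\sum_\psi\hat\rho(\psi)\,\hat f_s(\psi)\tr\overline{\hat f_t(\psi)},
\qquad
\sum_\psi\bigl|\hat f_s(\psi)\tr\overline{\hat f_t(\psi)}\bigr|
\le\sqrt{\beta_s\beta_t}.
\end{equation}
The inequality follows from Cauchy--Schwarz, Parseval's identity and
\eqref{eq:orth}.

Let $\eps=3^{-L}$. By Lemma~\ref{lem:mu}(b), $|\hat\nu(P)|\le2\cdot3^{-9L}$ for
$P\ne0$. Hence the same bound holds for all nontrivial Fourier coefficients of
$\nu\otimes\nu$. As $9^r\le3^{8L}$, \eqref{eq:fourier} yields
\begin{equation}\label{eq:left}
9^r\,\bar f_s\tr\bar f_t\le9^rB(\nu\otimes\nu)+2\eps\sqrt{\beta_s\beta_t}.
\end{equation}
Next, $\hat\kappa(0)=0=\mathbf 1_S(0)$. For $P\ne0$, Lemma~\ref{lem:mu}(b) and
$L\ge10$ give
\[
|\hat\kappa(P)-\mathbf 1_S(P)|\le2\cdot3^{-5L}+162L\cdot3^{-2L}\le\eps .
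\]
So the Fourier transform of $\kappa\otimes\kappa$ is everywhere within $3\eps$ of
$\mathbf 1_{S\times S}$. Let $\Pi$ be the orthogonal projection that keeps the
characters indexed by $S\times S$. It maps real functions to real functions,
because $S=-S$. By \eqref{eq:fourier},
\begin{equation}\label{eq:right}
B(\kappa\otimes\kappa)\le\ip{\Pi f_s}{\Pi f_t}+3\eps\sqrt{\beta_s\beta_t}.
\end{equation}

\emph{Step 4: summation.}
We combine \eqref{eq:left}, \eqref{eq:kappa} and \eqref{eq:right}, and sum over
$s$ and $t$. The projection $\Pi$ is the same for all pairs of layers, so
\[
\sum_{s,t}9^{s+t}\,\bar f_s\tr\bar f_t
\le\Bigl\|\Pi\sum_sf_s\Bigr\|^2+5\eps\Bigl(\sum_s\sqrt{\beta_s}\Bigr)^2
\le\frac54\beta+5L\,3^{-L}\beta\le2\beta ,
\]
where we used \eqref{eq:orth}. This is \eqref{eq:goal}.
\end{proof}

\subsection{The order of the largest gain}

We can now answer the question for general graphs.

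\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for all $1\le k\le n-1$,
\[
c\,\ln\frac{2n}{k}\ \le\ \max_{|V(G)|=n}\frac{\theta^2_k(G)}{\theta^1_k(G)}
\ \le\ \max_{|V(G)|=n}\frac{\theta^3_k(G)}{\theta^1_k(G)}\ \le\ 4+\ln\frac{2n}{k}.
\]
\end{theorem}

\begin{proof}
In view of Theorem~\ref{thm:upper}, only the first inequality remains. Let $L$ be
the largest integer with $2k\cdot3^{80L}\le n$. If $L<10$, then $n/k$ is bounded
by an absolute constant, and $\theta^2_k\ge\theta^1_k$ suffices.

Let $L\ge10$. Take $k$ copies of $G_L$, and add single vertices until there are
$n$ vertices in total. Regard each copy and each added vertex as a part, and
join all pairs of vertices from different parts. Call the resulting graph $G$.

Let $Y$ and $y$ be as in Lemma~\ref{lem:primal}. For $k=1$ take $(Z,X)=(Y,0)$.
For $k\ge2$ take
\[
Z=I_k\otimes Y,\qquad X=\tfrac1{k-1}(J_k-I_k)\otimes yy\tr ,
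\]
so that
\[
W-zz\tr=I_k\otimes(Y-yy\tr)\succeq0,\qquad
Z-X=W-zz\tr+\tfrac1{k-1}(kI_k-J_k)\otimes yy\tr\succeq0 .
\]
After padding with zeros, $(Z,X)$ is feasible for \eqref{eq:t2}. Thus
$\theta^2_k(G)\ge kL|\Gamma|/9$.

Now let $Z$ be feasible for $\hat\theta_k(G)$. It is block diagonal, with one
block for each part. The conclusion of Lemma~\ref{lem:dual} holds for every
block, trivially so for blocks of order one. Together with $kZ\succeq zz\tr$
this gives
\[
\ip{I}{Z}^2\le k\ip{J}{Z}\le2k|\Gamma|\,\ip{I}{Z}.
\]
Hence $\theta^1_k(G)\le\hat\theta_k(G)\le2k|\Gamma|$, and
$\theta^2_k(G)/\theta^1_k(G)\ge L/18$. Since $2n/k<4\cdot3^{80(L+1)}$, the
theorem follows.
\end{proof}

Proposition~\ref{prop:local} extends the result to the stronger relaxations.

\begin{corollary}\label{cor:local}
For each fixed $\ell\ge2$, the maximum of
$\theta^2_k(G)/\theta^{[\ell]}_k(G)$ over graphs with $n$ vertices is
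$\Theta(\log(2n/k))$. In particular, the largest ratio between $\vartheta'(G)$ and
level $\ell$ of the exact subgraph hierarchy is $\Theta(\log n)$.
\end{corollary}

\section{Vertex-transitive graphs}\label{sec:sym}

In this section we consider vertex-transitive graphs. For these, the
inequalities \eqref{eq:up} alone do not improve \eqref{eq:t2},
see~\cite[Section 6]{KSV}, and we determine the effect of \eqref{eq:low}. We
start with an eigenvalue estimate in the style of Hoffman's bound on the
chromatic number~\cite{Hoffman}.

\begin{lemma}\label{lem:hoffman}
Let $G$ be regular of degree $\Delta>0$, with least adjacency eigenvalue
$-\tau$, and let $h=1+\Delta/\tau$. If $h\ge k$, then
$\theta^1_k(G)\le n(h-1)/(2h-k-1)$.
\end{lemma}

\begin{proof}
Let $A_G$ be the adjacency matrix of $G$, and let $(Z,X)$ satisfy
\eqref{eq:t2}--\eqref{eq:up} with $\ip{I}{Z}=\theta$. Since $A_G+\tau I\succeq0$,
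we have $0\le\ip{A_G+\tau I}{Z-X}=\tau\theta-\ip{A_G}{X}$. Summing \eqref{eq:low}
over all ordered pairs of adjacent vertices gives
\[
\Delta(2\theta-n)\le\ip{A_G}{W}=(k-1)\ip{A_G}{X}\le(k-1)\tau\theta .
\]
Substituting $\Delta=(h-1)\tau$ proves the claim.
\end{proof}

For the lower bound we take $X$ proportional to the complement of a scaled $Z$,
as is done for partition problems in~\cite[Section 7]{KSV}. Part (a) below is a
counterpart of the equalities in~\cite{SS,CCOT}. The other parts concern the
slack color.

\begin{theorem}\label{thm:vt}
Let $G$ be a vertex-transitive graph with $n$ vertices and at least one edge,
and let $x=n/\vartheta'(G)$.
\begin{itemize}
\item[(a)] $\theta^2_k(G)=\theta^3_k(G)=\min\{n,k\vartheta'(G)\}$.
\item[(b)] If $x\le k$ or $x\ge k+1$, then $\theta^1_k(G)=\theta^2_k(G)$.
\item[(c)] If $k<x<k+1$, then $\theta^1_k(G)\ge n(x-1)/(2x-k-1)$. If in addition
$x$ equals the number $h$ from Lemma~\ref{lem:hoffman}, then equality holds and
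$\theta^1_k(G)<\theta^2_k(G)$.
\end{itemize}
\end{theorem}

\begin{proof}
If $Z$ is feasible for $\theta^3_k(G)$, then $Z/k$ is feasible for
$\theta^3_1(G)=\vartheta'(G)$. Hence
$\theta^3_k(G)\le\min\{n,k\vartheta'(G)\}=nk/w$, where $w=\max\{x,k\}$.

Average an optimal solution for $\theta^3_1(G)$ over the automorphisms of $G$,
and multiply it by $x$. This gives a matrix $U$ that vanishes on the edges and
satisfies $\diag(U)=e$, $0\le U\le J$ and $U\succeq J/x$. The principal submatrix
on an edge shows that $x\ge2$. For $0\le p\le k/w$ put
\[
Z=pU,\qquad X=\frac{p}{w-1}(J-U).
\]
Using $U\succeq J/w$, we find
\[
Z-X=\frac{p}{w-1}(wU-J)\succeq0,\qquad
W=\frac{p}{w-1}\bigl((w-k)U+(k-1)J\bigr)\succeq\frac{pk}{w}J\succeq p^2J .
\]
So $(Z,X)$ is feasible for \eqref{eq:t2} with value $np$. The choice $p=k/w$
proves (a).

All entries of $W$ lie between $p(k-1)/(w-1)$ and $p$. Thus \eqref{eq:up} holds,
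and \eqref{eq:low} holds as soon as $p\le(w-1)/(2w-k-1)$. Therefore
\[
\theta^1_k(G)\ge n\min\Bigl\{\frac kw,\ \frac{w-1}{2w-k-1}\Bigr\},
\qquad\text{where}\qquad
\frac{w-1}{2w-k-1}-\frac kw=\frac{(w-k)(w-k-1)}{w(2w-k-1)} .
\]
The last fraction is negative exactly when $k<x<k+1$. This proves (b) and,
together with Lemma~\ref{lem:hoffman}, also (c).
\end{proof}

The Kneser graph $K(v,d)$, with $v\ge2d$, has the $d$-subsets of $[v]$ as
vertices, and disjoint subsets are adjacent. Its degree is $\binom{v-d}{d}$ and
its least eigenvalue is $-\binom{v-d-1}{d-1}$. Its stability number and its
$\vartheta$-number, and hence also its $\vartheta'$-number, equal
$\binom{v-1}{d-1}$, see Lov\'asz~\cite{Lovasz}. Thus $x=h=v/d$, and
Theorem~\ref{thm:vt} gives the following.

\begin{corollary}\label{cor:kneser}
For $v\ge2d$,
\[
\theta^1_k(K(v,d))=\binom vd\cdot
\begin{cases}
1&\text{if } v\le kd,\\[2pt]
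\dfrac{v-d}{2v-(k+1)d}&\text{if } kd<v<(k+1)d,\\[8pt]
kd/v&\text{if } v\ge(k+1)d .
\end{cases}
\]
\end{corollary}

The three exceptional Kneser instances in~\cite{KSV} are $(v,d,k)=(5,2,2)$,
$(15,2,7)$ and $(14,5,2)$. All three fall under the middle case. The formula
gives $7.5$, $97.5$ and $1386$, in agreement with the values computed there.

\begin{corollary}\label{cor:sharp}
For every $k\ge2$, the supremum of $\theta^2_k(G)/\theta^1_k(G)$ over
vertex-transitive graphs equals
\[
\frac{2k}{k+\sqrt{k^2-1}}=1+\frac1{4k^2}+O(k^{-4}).
\]
\end{corollary}

\begin{proof}
The ratio is one for edgeless graphs. For other graphs, Theorem~\ref{thm:vt}
shows that it is one unless $t=2x-1$ lies in $(2k-1,2k+1)$. In that case it is at
most
\[
\frac{k(2x-k-1)}{x(x-1)}=\frac{4k(t-k)}{t^2-1}.
\]
On this interval the right-hand side is largest at $t=k+\sqrt{k^2-1}$, where it
equals $2k/t$. By Corollary~\ref{cor:kneser}, the Kneser graphs attain the
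displayed value for every rational $x\in(k,k+1)$.
\end{proof}

For $k=2$ the supremum is about $1.072$, so the Petersen graph is close to
extremal among vertex-transitive graphs.

\section{Conclusion}\label{sec:concl}

We have determined how much the slack color can improve the vector lifting
relaxation of the M$k$CS problem. Over all graphs the largest gain is
$\Theta(\log(2n/k))$, see Theorem~\ref{thm:main}. Valid inequalities on a bounded
number of vertices do not change this order, see Corollary~\ref{cor:local}. Over
vertex-transitive graphs the supremum of the gain is $2k/(k+\sqrt{k^2-1})$ for
$k\ge2$, and a given graph benefits for at most one $k$, see
Theorem~\ref{thm:vt} and Corollary~\ref{cor:sharp}.

For computations, Proposition~\ref{prop:hat} shows that the matrix lifting
relaxation with the inequalities $Z_{ij}\le Z_{ii}$ is within a factor $k/(k-1)$
of $\theta^1_k$, with no second matrix variable.

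The graphs in Section~\ref{sec:lower} are very large, and our constant $c$ is
small. The best constant in front of the logarithm remains open, as does the
best constant in Proposition~\ref{prop:hat}.

\end{document}
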